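# RANK-TOURNAMENT SEQUENTIAL MONTE CARLO: AN OPTIMAL FINITE-PARTICLE BOUND FOR HARD-CONSTRAINED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Particle samplers for hard-constrained diffusion convert a predicted constraint margin into a probability of eventual feasibility. Their guarantees depend on how well this conversion is calibrated, and their constants are unspecified or grow with the number of denoising steps. We introduce Rank-Tournament Sequential Monte Carlo (RT-SMC), which uses only the order of the margins. For every model and every black-box constraint, we prove an explicit finite-particle bound in terms of the best monotone calibration, which the sampler never needs to know. Suppose that the margins order the states correctly up to a constant factor, and that one step raises the feasibility probability by at most a constant factor. The error is then $O(\log(1/p)/\sqrt N)$, where $p$ is the probability of the constraint and $N$ is the average number of particles. This bound is independent of the dimension and of the number of steps, and we prove a matching lower bound for single-pass methods. For Gaussian data and a half-space, uncertainty-aware SMC with its oracle sharpness needs $p^{-1+o(1)}$ particles to approximate the constrained trajectory law, whereas RT-SMC needs $O(\log^2(1/p))$.

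## 1 INTRODUCTION

Many uses of diffusion models (Ho et al., 2020) call for samples from a feasible set $C=\{x:V(x)\ge\hat V\}$, where $V$ can be evaluated but not differentiated. If the model assigns probability $p$ to $C$, rejection sampling costs $1/p$ generations per feasible sample. Sequential Monte Carlo (SMC) aims to lower this cost by replicating promising trajectories during denoising (Wu et al., 2023; Singhal et al., 2025).

Uncertainty-Aware SMC (UA-SMC; Keller et al., 2026) scores a noisy state by the margin $r_t=V(\hat x_0(x_t))-\hat V$ of its Tweedie estimate $\hat x_0$. It resamples with the sigmoid potential $\tilde h_t=\sigma(\alpha_t r_t)$. Assuming Gaussian posteriors, its main theorem gives

$$
\mathbb E|\pi_t(f)-\tilde\pi_t^N(f)|\le C_t\|f\|_\infty\left(\frac1{\sqrt N}+\frac{\mathbb E[\mathcal E_t^{\rm Gauss}+\mathcal E_t^{\rm sig}]}{p}\right).\tag{1}
$$

Here $\pi_t$ is the constrained law of the trajectory down to time $t$. The two error terms come from linearizing $V$ and from the choice of sigmoid.

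Three questions remain open after (1). The constant $C_t$ is unspecified, so the bound shows no advantage over rejection sampling. The analysis needs smoothness, which black-box constraints may lack. Finally, the sharpness $\alpha_t$ must be calibrated, and the calibration error is divided by $p$.

### 1.1 Our Contributions

We address all three with **Rank-Tournament SMC** (RT-SMC). It uses the same reverse transitions and the same margins as UA-SMC, but a different resampling step.

- We prove an explicit replacement for (1), with no Gaussian, smoothness or mixing assumption. It contains an infimum over all monotone calibrations, including every sigmoid schedule. Its constants involve neither the dimension nor the number of steps (Theorem 1).
- We show that its Monte Carlo term is optimal among single-pass methods, up to a universal constant and simultaneously in all its parameters (Theorem 2).
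- We verify its hypotheses for Gaussian, strongly log-concave and some multimodal data. In the Gaussian case, UA-SMC with oracle sharpness needs exponentially more particles, so a sharper analysis of that sampler could not give our bound (Section 5).

### 1.2 Additional Related Works

The closest explicit guarantees concern SMC with a prescribed approximate value function. Golowich et al. (2026) bound the error of one output sample by a quantity of order $T/\sqrt N$ over $T$ steps, under average-case accuracy. Under uniform accuracy conditions, they and Zhu & Lu (2026) obtain better dependence on the target accuracy, with a number of particles at least linear in $T$. We control the whole empirical measure, as (1) does, and compare rates in Section 4. Strasman et al. (2026) use drift and minorization conditions, and also cover score and discretization errors, which we do not. Subedi et al. (2026) bound the variance of a guided rare-event sampler without resampling by a path-space $\chi^2$ divergence.

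Several of our ingredients come from rare-event simulation. Weight-conserving splits and merges define the weighted ensemble method (Huber & Kim, 1996; Webber et al., 2020). Quantile diffusion Monte Carlo (Webber et al., 2019) resamples by ranks, and that paper leaves its error analysis open. Sampling in inverse proportion to a tail probability is the $1/k$ ensemble of Hesselbo & Stinchcombe (1995). Tree-structured resampling appears in Lee & Whiteley (2016). For a prescribed importance function, Hairer & Weare (2014), building on RESTART, obtain stability under small time steps. Our supermartingale majorants play the role of the subsolutions of Dean & Dupuis (2009). Adaptive multilevel splitting with the exact committor has asymptotic relative variance $\log(1/p)/N$ (Cérou et al., 2019), but it revisits earlier times and needs scores that are comparable across times.

To our knowledge, the tournament rule below, its variance estimate and the resulting matching bounds are new.

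### 1.3 Organization

Section 2 fixes notation and Section 3 describes the sampler. Section 4 states the upper and lower bounds. Section 5 applies them to exact diffusion models. All proofs are in Appendix A.

## 2 BACKGROUND

### 2.1 Diffusion Models

A diffusion sampler is a Markov chain $X_T,\dots,X_0$. We count the draw of the initial noise as the first transition, so $X_T$ is deterministic. The transition kernels are arbitrary. Martingales and stopping times refer to the order of generation, with $\mathcal F_t=\sigma(X_{T:t})$. Put

$$
h_t=\Pr(X_0\in C\mid\mathcal F_t),\qquad p=h_T>0.
$$

The target $\pi_0$ is the law of $X_{T:0}$ given $X_0\in C$. Its marginal on $X_{T:t}$ is $\pi_t$, which has density $h_t/p$ with respect to the unconstrained law. The margin $r_t=r_t(X_t)$ may be any real measurable function.

### 2.2 Sequential Monte Carlo

Given potentials $\tilde h_t$, standard SMC targets the law $\tilde\pi_t$ with density proportional to $\tilde h_t$. It multiplies weights by $\tilde h_{t-1}/\tilde h_t$ after each transition. UA-SMC resamples multinomially whenever the effective sample size falls below $N/2$.

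We instead keep weights $w_i$ that sum to one and represent the *unconstrained* law without bias. Promising regions receive many light particles, and the constraint is imposed at the end.

## 3 RT-SMC: OUR PROPOSED APPROACH

### 3.1 Replacing Calibration by Ranks

Fix integers $n\ge1$ and $L\ge0$, and set $N=n(L+1)$. The intended choice is $L\approx\log_2(1/p)$, and an upper estimate suffices. Particle $i$, with margin $r^i$, receives a tail weight and a *level*:

$$
S_i=\sum_{j:\,r^j\ge r^i}w_j,\qquad \ell_i=\min\{L,\lfloor\log_2(1/S_i)\rfloor\}.\tag{2}
$$

For every nondecreasing $\phi\ge0$, Markov's inequality gives

$$
S_i\,\phi(r^i)\le\sum_jw_j\,\phi(r^j).\tag{3}
$$

Hence a particle of weight at most $2S_i/n$ carries at most a $2/n$ share of the total, under all monotone calibrations at once.

### 3.2 Constructing the Tournament

Resampling independently at each step would add noise $T$ times. To prevent this, we let a particle exchange weight only within a fixed cell whose size matches its level.

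Divide the unit weight into $n2^L$ equal *atoms*, arranged in a row. For $0\le k\le L$, partition the row into consecutive *cells of depth $k$*, each with $2^{L-k}$ atoms and weight $2^{-k}/n$. Every particle holds a set of atoms, which determines its weight.

To resample, each atom enters an active *contestant*. The contestant holds that atom and copies the trajectory and level of its previous holder. In round $k=L,L-1,\dots,0$, each cell of depth $k$ performs two steps.

1. **Duel.** If the cell has two active contestants, one is chosen with probability proportional to the weight it holds. It takes the atoms of the other, which is discarded.
2. **Retirement.** If the cell's active contestant has level $k$, it becomes a particle, keeps its atoms, and ceases to be active.

By induction, after round $k$ each cell of depth $k$ has at most one active contestant, and its level is below $k$. Contestants that duel in round $k$ therefore have level at most $k$. After round $0$, every atom belongs to a particle. The atoms of a new particle of level $k$ lie in one cell of depth $k$.

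### 3.3 Algorithm

**Algorithm 1: RT-SMC**

1. Start with one particle at $X_T$ holding all atoms.
2. For $t=T,\dots,1$, perform the following *stage*:
   - evaluate the margins $r_t$ and assign levels by (2);
   - run the tournament;
   - move each new particle by an independent reverse transition.
3. Return $\hat p=\sum_iw_i\mathbf 1_C(x_0^i)$ and $\pi_0^N=\hat p^{-1}\sum_iw_i\mathbf 1_C(x_0^i)\,\delta_{x^i_{T:0}}$.

If $\hat p=0$, let $\pi_0^N$ be any probability measure. We write $\pi_t^N$ for the marginal of $\pi_0^N$ on $x_{T:t}$. It is available at the end of the run.

The atoms need not be stored. A particle holds the cell in which it retired, minus the smaller cells in which others retired. Thus at most $L$ cells per particle have more than one holder, and the outcome inside any other cell is deterministic. By Proposition 1 below, the bookkeeping in a stage takes one sort and $O(N(L+1))$ expected operations.

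## 4 THEORETICAL RESULTS

We first bound the cost, then the error, and then show that the error bound is optimal.

**Proposition 1.** *Conditionally on the past, each tournament produces at most $N$ particles in expectation, and more than $2N$ with probability at most $(e/4)^n$.*

RT-SMC thus uses at most $NT$ transitions in expectation, which is the budget of UA-SMC with $N$ particles.

A *calibration* is a family $\phi=(\phi_t)_{t=1}^T$ of nondecreasing functions $\mathbb R\to[0,\infty)$. With $\varsigma$ ranging over stopping times in $\{T,\dots,1\}$, define

$$
q(\phi)=\sup_\varsigma\mathbb E\,\phi_\varsigma(r_\varsigma),\qquad
\kappa(\phi)=\frac{\max\{q(\phi),2^{-L}\}}p,\qquad
b(\phi)=\pi_0\big(h_{t-1}>\phi_t(r_t)\text{ for some }t\big).
$$

The factor $\kappa$ measures how much $\phi$ overestimates feasibility. The term $b$ is the fraction of feasible trajectories on which it ever underestimates the next feasibility probability.

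**Theorem 1.** *For every chain, feasible set and choice of margins, all $n\ge1$ and $L\ge0$, every $t$, and every bounded measurable $f$,*

$$
\boxed{\ \mathbb E|\pi_t(f)-\pi_t^N(f)|\le\|f\|_\infty\,\inf_\phi\left\{150\,(L+1)\sqrt{\frac{\kappa(\phi)}N}+8\,b(\phi)\right\}.\ }
$$

*Moreover, $\mathbb E\hat p=p$.*

The calibration appears only in the analysis. Taking $\phi\equiv1$ gives $150(L+1)\|f\|_\infty/\sqrt{Np}$. So a bound of the form (1) always holds, with an explicit constant and no approximation term.

Informative margins remove the factor $1/\sqrt p$. For $B\ge1$, let

$$
J_B=\pi_0(h_{t-1}>Bh_t\text{ for some }t).
$$

The action-level coverage assumption of Golowich et al. (2026) implies $J_B=0$.

**Corollary 1.** *Let $2^{-L}\le p$, $\|f\|_\infty\le1$ and $A,B\ge1$.*

*(a) Suppose that $r_t(x)\le r_t(x')$ implies $h_t(x)\le Ah_t(x')$ for every $t\ge1$. Then the error is at most*

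$$
150(L+1)\sqrt{AB/N}+8J_B.
$$

*(b) Let $\tilde h_t\ge0$ be any nondecreasing functions of $r_t$, and put $\delta=p^{-1}\sum_{t=1}^T\mathbb E|h_t-\tilde h_t|$. Then the error is at most*

$$
150(L+1)\sqrt{2B(1+\delta)/N}+8J_B+16\delta.
$$

Part (a) asks nothing about the numerical values of the margins. Part (b) involves the potential errors underlying (1), summed over time. It holds for the best monotone potentials, whether or not they are sigmoids and whether or not they are known.

For the lower bound, call a method *single-pass* if it accesses the chain only by drawing transitions from states of its choice, and makes all draws of the last transition after all its other draws. Both samplers above are single-pass.

**Theorem 2.** *Let $L\ge2$ and $K,N\ge1$ be integers, and let $T=2\lfloor L/2\rfloor+2$. There is a family of finite-state chains, with common margins, feasible set and $\{0,1\}$-valued test function $f$, with the following properties. Each member has a calibration with $b=0$ and $\kappa\le15K$. Every single-pass method that makes at most $NT$ expected draws on each member estimates $\pi_0(f)$, on some member, with expected absolute error at least*

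$$
\frac1{640}\min\left\{1,\ (L+1)\sqrt{K/N}\right\}.
$$

For $K=1$ these chains have $\log(1/p)=\Theta(L)$. The rate $\log(1/p)/\sqrt N$ therefore cannot be improved by a single-pass method.

If good potentials are known, the tournament can use them and save a factor $\sqrt{L+1}$.

**Proposition 2.** *Given potentials $\tilde h_t\ge0$, let $\ell_i$ be the largest $k\in\{0,\dots,L\}$ with $\tilde h^i>2^k\sum_jw_j\tilde h^j$, or $0$ if there is none. Each tournament then produces at most $3n$ particles in expectation. Theorem 1 holds with $(L+1)\sqrt{\kappa/N}$ replaced by $\sqrt{(L+1)\kappa/n}$, and with $\phi_t(r_t)$ replaced by $c_t\tilde h_t$ for arbitrary constants $c_t\ge0$.*

To compare, suppose that $h_{t-1}\le Bh_t$ and $2^{-L}\le p$. For every $M\ge1$, Golowich et al. (2026) bound the total variation error of one SMC output by

$$
T\sqrt{BM/N}+\sum_{t=1}^{T-1}\pi_t\big(d\pi_t/d\tilde\pi_t\ge M\big).
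$$

The choice $c_t=BMp/\mathbb E\tilde h_t$ gives $\kappa\le TBM$, and $b$ is at most the same sum. Up to constants, their factor $T$ becomes $\sqrt{T(L+1)}$. If $h_t\le\tilde h_t\le Ah_t$, then $c_t=B$ gives $\kappa\le AB$ and $b=0$, and $T$ disappears.

## 5 ANALYTICAL EXAMPLES

We now consider exact reverse transitions. Let $X\in\mathbb R^d$ have the data law, and let $Y_s=sX+W_s$ for an independent Brownian motion $W$. Choose signal-to-noise ratios $0=s_T<\dots<s_1<s_0=\infty$. Up to scaling, the reverse process is $X_t=Y_{s_t}$ with $X_0=X$. We use the Tweedie margins $r_t=V(\mathbb E[X\mid X_t])-\hat V$ and take $L=\lceil\log_2(1/p)\rceil$.

Applying a strictly increasing function to both $V$ and $\hat V$ leaves RT-SMC unchanged. The upper bounds below also cover such constraints, which may be discontinuous.

### 5.1 Gaussian and Log-Concave Data

**Corollary 2.** *Consider either of the following cases.*

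*(i) $X$ is Gaussian, $V$ is affine, and $\tau(s)^2=\operatorname{Var}(V(X)\mid Y_s)$, with $\tau=\tau(0)>0$.*

*(ii) $X$ is $\tau^{-2}$-strongly log-concave, $V$ is concave and $1$-Lipschitz, and $\tau(s)^2=(\tau^{-2}+s)^{-1}$.*

*Choose the grid so that $\tau_t^2:=\tau(s_t)^2=\tau^2t/T$, and suppose $z:=-r_T/\tau\ge1$. There is a calibration with*

$$
b\le\frac Tp\,e^{-T/(2z^2)},\qquad \kappa\le15\ \text{ in case (i)},\qquad \kappa\le\frac{e^{1-z^2/2}}p\ \text{ in case (ii)}.
$$

In case (i), the error is at most $600(L+1)\|f\|_\infty/\sqrt N$ on every such grid with $T\ge2z^2\log(T\sqrt N/p)$. In case (ii), $V$ need not be differentiable, and the cost $1/p$ is replaced by the slack in the concentration bound $p\le e^{-z^2/2}$.

Case (i) is the setting in which the Gaussian approximation behind UA-SMC is exact. Its oracle sharpness there is $\alpha_t=c/\tau_t$.

**Proposition 3.** *In case (i), fix $c>0$ and $\beta\in(0,1)$. Let $z,T\to\infty$ with $N\le p^{-\beta}$. There are sets $D$ of trajectories with $\pi_0(D)\to1$ such that, with probability tending to one, UA-SMC with $\alpha_t=c/\tau_t$ produces no trajectory in $D$.*

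This holds for any terminal potential. It concerns the trajectory law, as (1) does, and it does not cover schedules tuned to $p$.

### 5.2 Multimodal Data

**Corollary 3.** *For every data law and every $C$ with $p>0$, we have $J_2\to0$ as the mesh of the grid, measured in $s/(1+s)$, tends to zero.*

*Suppose further that $X$ is integrable and $V(x)=\langle a,x\rangle$. Assume that $\langle a,X\rangle$ is nonconstant and independent of the component of $X$ orthogonal to $a$. Then, on every grid,*

$$
\mathbb E|\pi_t(f)-\pi_t^N(f)|\le\|f\|_\infty\left(\frac{213(L+1)}{\sqrt N}+8J_2\right).
$$

Both components may have any number of modes. Refining the grid removes the second term and leaves the first unchanged.

## 6 CONCLUDING REMARKS

The order of the predicted margins is enough to compete with every monotone calibration, and tournament resampling keeps the error from accumulating over denoising steps. Together they give an explicit finite-particle bound whose Monte Carlo term is optimal among single-pass methods.

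The gain over rejection sampling requires informative margins, as measured by $\kappa$ and $b$. The target is the constrained law of the given model, so score error is outside our scope. The lower bound uses finite-state chains, and particular diffusion models may allow better rates. We have not evaluated the sampler numerically.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Conventions

We regard an adapted process $g=(g_t)$ as a function on partial trajectories. Conditional expectations are defined by integrating the transition kernels, so the relations below hold for every trajectory.

At any moment, each atom carries the trajectory of its holder. For a set $I$ of atoms, let $\gamma_I(g)$ be the weighted sum of $g$ over $I$. We write $\gamma(g)$ when $I$ is the whole row.

Perform the duels and moves one at a time, and call each an *operation*. Their number is bounded. Consider a duel between weights $w,w'$ with $g$-values $u,u'$. Its expected effect is

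$$
\frac w{w+w'}\,w'(u-u')+\frac{w'}{w+w'}\,w(u'-u)=0.\tag{4}
$$

A move changes $\gamma(g)$ by $w(g_{t-1}-g_t)$. Consequently, **if $g$ is a martingale, submartingale or supermartingale, so is $\gamma(g)$ along the operations.** Taking $g=h$ proves $\mathbb E\hat p=p$.

### A.2 Proof of Proposition 1

Let $m_k$ be the weight of atoms with level at least $k$ before the tournament. If $m_k>0$, take a particle $i$ of smallest margin among those with level at least $k$. Then $m_k\le S_i\le2^{-k}$.

Fix a cell $I$ of depth $k$. Through round $k$, every duel occurs inside $I$ or is disjoint from it. By (4), the fraction of $I$ whose holder has level at least $k$ is a martingale during these rounds. A retirement in $I$ in round $k$ forces this fraction to equal one, since the rest of $I$ retired at higher levels. Its probability is therefore at most the initial fraction.

Summing over $I$, the number $R_k$ of retirements in round $k$ satisfies

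$$
\mathbb ER_k\le n2^km_k\le n.\tag{5}
$$

Summing over $k$ proves the first claim.

Different cells of depth $k$ use independent duels through round $k$. Thus $R_k$ is a sum of independent indicators, and $\mathbb E2^{R_k}\le e^n$. By convexity, $\mathbb E2^{\sum_kR_k/(L+1)}\le e^n$. Markov's inequality gives the second claim. ∎

### A.3 A Variance Bound Independent of the Number of Steps

**Lemma 1.** *Let $F$ be a martingale with $0\le F_{t-1}\le\min\{1,\phi_t(r_t)\}$ for all $t\ge1$, and let $\lambda\ge2^{-L}$. Consider a block of whole stages between two stopping times of the algorithm. Suppose that $\gamma(\phi_t(r_t))\le\lambda$ at the start of each stage $t$ in the block. Let $m$ be the value of $\gamma(F)$ at the start of the block. Conditionally on the history at that moment,*

$$
\mathbb E\big(\gamma_{\rm end}(F)-m\big)^2\le\frac{20(L+1)\lambda m}n.
$$

*Proof.* Put $a_{-1}=0$ and $a_k=2^{k+1}\lambda$ for $0\le k\le L$.

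**Step 1: operations are local.** At the start of a stage in the block,

$$
\min\{1,\phi_t(r^i)\}\le a_{\ell_i}.\tag{6}
$$

For $\ell_i<L$, this follows from (3) and $S_i>2^{-\ell_i-1}$. For $\ell_i=L$, it follows from $a_L\ge1$.

The hypothesis bounds $F_{t-1}$, and hence its conditional mean $F_t$, by the left side of (6). Say that an operation has *depth $j$* if it is a duel in round $j$ or a move of a particle of level $j$. Such an operation acts within one cell of depth $j$. All values of $F$ involved, before and after it, are at most $a_j$.

**Step 2: decomposition into layers.** Define

$$
F^{(k)}=(F-a_{k-1})_+-(F-a_k)_+,\qquad\text{so that}\qquad F=\sum_{k=0}^LF^{(k)}.
$$

Every cell $I$ of depth $k$ satisfies

$$
0\le\gamma_I(F^{(k)})\le\frac{2^{-k}a_k}n=\frac{2\lambda}n=:\eta.
$$

Let $\Delta_k$ be the change in $\gamma(F^{(k)})$ during an operation of depth $j$. If $k>j$, Step 1 shows that $F^{(k)}$ vanishes on the affected atoms before and after the operation. If $k\le j$, the operation acts within one cell of depth $k$. Thus the quantity

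$$
Q_k=\sum_{I\text{ of depth }k}\gamma_I(F^{(k)})^2\le\eta\,\gamma(F^{(k)})
$$

changes by exactly $\Delta_k^2+2\xi\Delta_k$. Here $\xi\in[0,\eta]$ is known before the operation. It is the current value of $\gamma_I(F^{(k)})$ in the affected cell, or zero when $k>j$.

Both $\gamma((F-a_{k-1})_+)$ and $\gamma((F-a_k)_+)$ are submartingales. Therefore

$$
\mathbb E[\xi\Delta_k\mid\text{past}]\ge-\eta\,\mathbb E\big[\Delta\gamma((F-a_k)_+)\mid\text{past}\big].
$$

Sum over the operations of the block and discard the nonnegative initial values. This gives

$$
\mathbb E\sum_{\rm ops}\Delta_k^2\le\eta\,\mathbb E\gamma_{\rm end}(F^{(k)})+2\eta\,\mathbb E\gamma_{\rm end}((F-a_k)_+).
$$

We have $\mathbb E\gamma_{\rm end}(F)=m$, $(F-a_k)_+\le F$ and $(F-a_L)_+=0$. Summing over $k$ yields

$$
\mathbb E\sum_{\rm ops}\sum_k\Delta_k^2\le(2L+1)\eta m.\tag{7}
$$

**Step 3: recombining the layers.** Each operation replaces one value $u$ of $F$ by one value $u'$ on a set of some weight $w$. Let $\delta_k$ be the length of the part of $[a_{k-1},a_k]$ lying between $u$ and $u'$, with $\delta_{-1}=0$. Then $|\Delta_k|=w\delta_k$.

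Suppose $u\ne u'$, and let $k$ be the largest index with $\delta_k>0$. If some layer below $k-1$ contributes, then layer $k-1$ is crossed entirely. In that case $\sum_{i<k-1}\delta_i\le a_{k-2}=\delta_{k-1}$. In all cases, therefore,

$$
|u-u'|^2\le(\delta_k+2\delta_{k-1})^2\le5\sum_i\delta_i^2.
$$

By orthogonality of martingale increments and (7), the variance is at most $5(2L+1)\eta m\le20(L+1)\lambda m/n$. ∎

### A.4 Proof of Theorem 1

Since $\pi_t$ and $\pi_t^N$ are marginals, it suffices to treat $t=0$. First let $0\le f\le1$. Fix $\phi$ with $q(\phi)<\infty$, and put

$$
\varepsilon=\sqrt{(L+1)\kappa/n}=(L+1)\sqrt{\kappa/N}.
$$

Let $E$ be the event that $h_{t-1}\le\phi_t(r_t)$ for all $t$. Define

$$
F_t=\mathbb E[f\,\mathbf 1_C(X_0)\mathbf 1_E\mid\mathcal F_t].
$$

Then $F_{t-1}\le h_{t-1}$, and $F_{t-1}=0$ whenever $h_{t-1}>\phi_t(r_t)$. So $F$ satisfies the hypothesis of Lemma 1. The martingale $M=\gamma(F)$ starts at $F_T\le p$.

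Next, consider the Snell envelope

$$
G_0=0,\qquad G_t=\max\{\phi_t(r_t),\mathbb E[G_{t-1}\mid\mathcal F_t]\}.
$$

It is a nonnegative supermartingale, and $G_T=q(\phi)$ by finite-horizon optimal stopping. The maximal inequality for $\gamma(G)$ gives

$$
\Pr\big(\gamma(\phi_t(r_t))>\lambda\text{ at the start of some stage }t\big)\le q(\phi)/\lambda.\tag{8}
$$

Let $\rho$ be the first stage boundary at which $M>2p$, or the end of the run if there is none. Put $\lambda_j=2^j\kappa p\ge2^{-L}$. Divide the stages before $\rho$ into blocks according to the running maximum of $\gamma(\phi_t(r_t))$ over stage starts, including the current one. In block $0$ this maximum is at most $\lambda_0$. In block $j\ge1$ it lies in $(\lambda_{j-1},\lambda_j]$.

The blocks are delimited by stopping times, and whether a block is empty is known at its start. By (8), block $j\ge1$ is nonempty with probability at most $2^{1-j}$. A nonempty block starts with $M\le2p$. Applying Lemma 1 and conditional Cauchy–Schwarz to each block gives

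$$
\mathbb E|M_\rho-F_T|\le\sqrt{40}\,p\varepsilon\Big(1+\sum_{j\ge1}2^{1-j}2^{j/2}\Big)\le37p\varepsilon.
$$

If $\rho$ precedes the end, then $M_\rho-F_T>p$. Hence

$$
\mathbb E\min\{p,|M_{\rm end}-F_T|\}\le37p\varepsilon.
$$

Write $Z_f=\gamma_{\rm end}(f\mathbf 1_C)$. The difference $Z_f-M_{\rm end}$ is nonnegative, and its mean is $p\pi_0(f)-F_T\le pb$. It follows that

$$
\mathbb E\min\{1,|Z_f/p-\pi_0(f)|\}\le37\varepsilon+2b.\tag{9}
$$

This also applies to $f=1$, for which $Z_f=\hat p$.

The identity

$$
\pi_0^N(f)-\pi_0(f)=\big(Z_f/p-\pi_0(f)\big)+\pi_0^N(f)\,(1-\hat p/p)
$$

holds even when $\hat p=0$. Its left side has absolute value at most one. Two applications of (9) therefore bound the expected error by $74\varepsilon+4b$. For general nonzero $f$, apply this to $(f+\|f\|_\infty)/(2\|f\|_\infty)$ to obtain $\|f\|_\infty(148\varepsilon+8b)$. ∎

### A.5 Proof of Corollary 1

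(a) Take $\phi_t(u)=B\sup\{h_t(x):r_t(x)\le u\}$, with an empty supremum equal to zero. Then $Bh_t\le\phi_t(r_t)\le ABh_t$. Thus $b\le J_B$, and optional stopping gives $\kappa\le AB$.

(b) Take $\phi_t(r_t)=2B\tilde h_t$. Since $\tilde h_\varsigma\le h_\varsigma+\sum_t|h_t-\tilde h_t|$, we have $\kappa\le2B(1+\delta)$. Also,

$$
\pi_0(h_t>2\tilde h_t)=p^{-1}\mathbb E[h_t;\,h_t>2\tilde h_t]\le2p^{-1}\mathbb E|h_t-\tilde h_t|.
$$

A union bound gives $b\le J_B+2\delta$. ∎

### A.6 Proof of Theorem 2

**The chains.** Let $m=\lfloor L/2\rfloor\ge(L+1)/4$ and $\epsilon_*=\frac14\min\{1/m,\sqrt{K/N}\}$. A member of the family has parameters $i_*\in\{1,\dots,K\}$, $j_*\in\{1,\dots,m\}$ and $\epsilon\in\{0,\epsilon_*\}$. Its state records all outcomes so far. The $2m+2$ transitions are as follows.

1. One step draws a uniform colour $i\in\{1,\dots,K\}$ and an independent fair sign.
2. The next $m$ steps flip fair coins. The *height* $H$ is the number of heads so far that precede the first tail.
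3. In each of the next $m$ steps, a living trajectory survives with probability $1/2$. If $(i,H)=(i_*,j_*)$ and the sign is positive, this probability is $(1+\epsilon)/2$ instead.
4. The last step labels the trajectory feasible exactly when it is alive, $i=i_*$ and $H\ge j_*$.

The margin is $H$ while the trajectory is alive and $-1$ afterwards. The function $f$ indicates a positive sign.

**The calibration.** Let $\bar h_t$ be the conditional probability, computed with $\epsilon=0$, of finishing alive with $H\ge j_*$. After $k$ coin flips it equals $2^{-m}\mathbf 1\{H\ge j_*\}$ if $H<k$, and $2^{-m-(j_*-k)_+}$ if $H=k$. After $k$ survival steps it equals $2^{k-m}\mathbf 1\{r_t\ge j_*\}$. So it is a nondecreasing function of the margin, and $\bar h_{t-1}\le2\bar h_t$.

The likelihood ratio of any path, or continuation of a path, relative to $\epsilon=0$ is at most $(1+\epsilon)^m\le e$. Thus $h_t\le e\bar h_t$. The calibration $\phi_t(r_t)=2e\bar h_t$ therefore has $b=0$ and $q\le2e^22^{-m-j_*}$. Since $p\ge2^{-m-j_*}/K$ and $2^{-L}\le2^{-m-j_*}$, we get $\kappa\le15K$.

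**Separation of the targets.** For $\epsilon=0$, we have $\pi_0(f)=1/2$. For $\epsilon=\epsilon_*$, we have $\pi_0(f)=(1+x)/(2+x)$, where

$$
x=\Pr(H=j_*\mid H\ge j_*)\big((1+\epsilon_*)^m-1\big)\ge m\epsilon_*/2.
$$

As $m\epsilon_*\le1/4$, the two values differ by at least $m\epsilon_*/10$.

**Indistinguishability.** When $\epsilon=0$, only the last transition depends on $(i_*,j_*)$. The law of all the method's earlier draws is therefore the same for all $Km$ pairs. Their expected number is at most $NT\le4mN$. Choose $(i_*,j_*)$ so that the expected number of survival draws at this colour and height is at most $4N/K$.

For this pair, only those draws distinguish $\epsilon=0$ from $\epsilon=\epsilon_*$. Each contributes relative entropy at most $-\frac12\log(1-\epsilon_*^2)\le\epsilon_*^2$. By the chain rule, the relative entropy between the two transcripts is at most $4N\epsilon_*^2/K\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

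The sum of the two expected errors is at least the separation of the targets times one minus this distance. One of the errors is therefore at least

$$
\frac{m\epsilon_*}{40}\ge\frac1{640}\min\{1,(L+1)\sqrt{K/N}\}.\qquad∎
$$

### A.7 Proof of Proposition 2

The first inequality in (5) holds for any assignment of levels. It bounds the expected population by

$$
n\sum_k2^km_k=n\sum_iw_i(2^{\ell_i+1}-1)\le3n,
$$

because $\sum_{i:\ell_i\ge1}w_i2^{\ell_i}\le1$. For $\ell_i<L$, the definition gives $c_t\tilde h^i\le2^{\ell_i+1}\gamma(c_t\tilde h_t)$. This yields (6), which is the only place where the proof of Theorem 1 uses ranks or monotonicity. ∎

### A.8 Proof of Corollary 2

We first show that in both cases, for $\theta\ge0$,

$$
\mathbb E[e^{\theta(r_{t-1}-r_t)}\mid\mathcal F_t]\le e^{\theta^2\tau^2/(2T)}.\tag{10}
$$

In case (i), the increments are independent $\mathcal N(0,\tau^2/T)$ variables.

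In case (ii), the posterior mean obeys the stochastic localization equation $d\mu_s=\Sigma_s\,d\widetilde W_s$ (Eldan, 2013). Here $\Sigma_s$ is the posterior covariance and $\widetilde W$ is a Brownian motion in the observation filtration. The posterior is $(\tau^{-2}+s)$-strongly log-concave, so the Brascamp–Lieb inequality gives $\Sigma_s\preceq\tau(s)^2I$.

For smooth $V$, Itô's formula shows that $V(\mu_s)$ has nonpositive drift. Its quadratic variation has density at most $\tau(s)^4=-\frac d{ds}\tau(s)^2$. The exponential supermartingale then gives (10), with Fatou's lemma at $s=\infty$. Mollification preserves concavity and the Lipschitz constant and converges uniformly, so (10) holds for general $V$.

By (10), Chernoff's bound and a union bound, some increment exceeds $\tau/z$ with probability at most $Te^{-T/(2z^2)}$. Conditioning on $C$ costs a factor of at most $1/p$. It remains to find $\phi$ with the stated $\kappa$ such that $r_{t-1}\le r_t+\tau/z$ implies $h_{t-1}\le\phi_t(r_t)$.

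*Case (i).* Let $\Phi$ be the standard normal distribution function. Then $h_t=\Phi(r_t/\tau_t)$ for $t\ge1$, and $p=\Phi(-z)$. Take

$$
\phi_t(u)=2\Phi\big((u+\tau/z)/\tau_t\big).
$$

If $r_t+\tau/z\ge0$, then $\phi_t(r_t)\ge1$. Otherwise the required implication follows from $\tau_{t-1}\le\tau_t$, and from $h_0=0$ when $t=1$.

The process $\phi_t(r_t)$ is a martingale, so $q=2\Phi(-z+1/z)$. The normal hazard rate is increasing and is at most $z+1/z$ at $z$. Hence $q/p\le2e^{1+1/z^2}<15$.

*Case (ii).* Put $\theta=z/\tau$ and $U_t=\exp(\theta r_t+\theta^2\tau_t^2/2)$. By (10), $U$ is a supermartingale. Since $U_0\ge\mathbf 1_C$, we have $h_t\le U_t$. Take $\phi_t(r_t)=eU_t$. If $r_{t-1}\le r_t+1/\theta$, then $h_{t-1}\le U_{t-1}\le eU_t$. Finally, $q\le eU_T=e^{1-z^2/2}$ and $2^{-L}\le p\le U_T$. ∎

### A.9 Proof of Proposition 3

Rescale so that $\tau=1$. Then $r_t+z$ has the law of a standard Brownian motion at time $1-t/T$. Fix $u\in(\beta,1)$, put $t_*=\lfloor(1-u)T\rfloor$, and define

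$$
D=\Big\{\max_{t\ge t_*}|r_t+z|>uz-\sqrt z\Big\}.
$$

Under $\pi_0$, the motion ends at or above $z$. The Brownian bridge decomposition then gives $\pi_0(D)\to1$. The reflection principle gives $\Pr(D)\le p^{u+o(1)}$.

In a run of UA-SMC, let $\tilde h^i_{\rm last}\le1$ be the potential of particle $i$ at the last resampling, initially $1$. Let $\hat Z$ start at $1$, and multiply it by $N^{-1}\sum_i\tilde h^i/\tilde h^i_{\rm last}$ at each resampling. Consider

$$
\mathcal M=\frac{\hat Z}N\sum_i\frac{\Pr(D\mid x^i_{T:t})}{\tilde h^i_{\rm last}}.
$$

Moves preserve its conditional mean. So does resampling, because ancestors are drawn in proportion to $\tilde h^i/\tilde h^i_{\rm last}$. Thus $\mathcal M$ is a nonnegative martingale starting at $\Pr(D)$. When a particle first crosses the boundary defining $D$, we have $\mathcal M\ge\hat Z/N$.

We now bound $\hat Z$ from below until that crossing or time $t_*$, whichever comes first. By the arithmetic–geometric mean inequality, $\log\hat Z$ is at least $\log\sigma(-cz)$ plus an initial partial sum of

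$$
\xi_t=\frac1N\sum_i\big[\log\sigma(\alpha_{t-1}r^i_{t-1})-\log\sigma(\alpha_tr^i_t)\big].
$$

Here $r^i_t$ and $r^i_{t-1}$ are the margins just before and after the move. On this time range, $|r_t^i|\le2z$ before each move, and the sharpness increases to a value $\alpha_*=O(1)$.

The function $\log\sigma$ is $1$-Lipschitz and has second derivative at least $-1/4$. Therefore

$$
\mathbb E[\xi_t\mid\text{past}]\ge-2z(\alpha_{t-1}-\alpha_t)-\frac{\alpha_*^2}{8T},\qquad \operatorname{Var}(\xi_t\mid\text{past})\le\frac{\alpha_*^2}T.
$$

The conditional means sum to at least $-2z\alpha_*-\alpha_*^2/8$. By the $L^2$ maximal inequality, the centered partial sums stay above $-z$ except with probability at most $\alpha_*^2/z^2$. So there is a constant $c'$, depending only on $c$ and $u$, such that $\hat Z\ge e^{-c'z}$ throughout with probability $1-o(1)$.

The maximal inequality for $\mathcal M$ now bounds the probability of any crossing by

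$$
o(1)+Ne^{c'z}\Pr(D)\le o(1)+p^{u-\beta+o(1)}\to0.\qquad∎
$$

### A.10 Proof of Corollary 3

Let $h(s)=\Pr(X\in C\mid Y_s)$. By Bayes' formula, this martingale is positive and continuous on $(0,\infty)$. As $s\to\infty$, it tends to $\mathbf 1_C(X)$ because $Y_s/s\to X$. As $s\downarrow0$, it tends to $p$ by reverse martingale convergence and Blumenthal's zero–one law. The latter applies because the law of $Y$ on bounded intervals is equivalent to Wiener measure.

On $\{X\in C\}$, the path $\log h$ is therefore almost surely uniformly continuous on $[0,\infty]$ in the coordinate $s/(1+s)$. This proves $J_2\to0$.

For the second claim, take $|a|=1$ and let $\nu$ be the law of $\langle a,X\rangle$. By independence, its posterior at $s>0$ is proportional to $e^{yv-sv^2/2}\nu(dv)$, where $y=\langle a,Y_s\rangle$. The derivative of the posterior mean in $y$ is a positive variance. The derivative of the posterior probability of $[\hat V,\infty)$ is the covariance of two nondecreasing functions of $v$, and so is nonnegative. Thus $h_t$ is a nondecreasing function of $r_t$. Apply Corollary 1(a) with $A=1$ and $B=2$. ∎
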